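# Linear, Quadratic or Cubic: The Sample Complexity of Distributionally Robust Reinforcement Learning with Intersected Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tabular, episodic, distributionally robust reinforcement learning (DR-RL) with a generative model. Xu, Panaganti and Kalathil (2023) reduced the dependence of the sample complexity on the number of states $S$ from quadratic to linear for total variation, chi-square, Kullback-Leibler and Wasserstein balls. We determine how far this improvement extends when several of these constraints are imposed together. For every finite intersection of the balls, with any radii, the minimax sample complexity at a small fixed accuracy grows as $S$, $S^2$ or $S^3$, up to logarithmic factors. A simple rule gives the exponent. In particular, two concentric Wasserstein balls of orders $2$ and $3$ can require $\Omega(S^3A/\log S)$ samples, where $A$ is the number of actions. This is nearly $S$ times the cost of learning the whole model in total variation. For a Wasserstein ball intersected with a chi-square ball of radius $\rho\ge1$, we obtain the rate $\tilde\Theta(\rho S^2AH^5/\epsilon^2)$, where $H$ is the horizon and $\epsilon$ is the accuracy.

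## 1 Introduction

A policy trained in a simulator may be deployed in a system with different dynamics. DR-RL guards against this by optimizing the worst-case value over an uncertainty set around the simulator's nominal model. The underlying planning problem is the robust Markov decision process (RMDP) of Iyengar (2005) and Nilim and El Ghaoui (2005).

The first finite-sample guarantees for this problem were quadratic in $S$ (Yang et al., 2022; Panaganti and Kalathil, 2022). Xu et al. (2023) removed one factor of $S$ for four uncertainty sets with their Robust Phased Value Learning (RPVL) algorithm. The sets are total variation (TV), chi-square, Kullback-Leibler (KL) and Wasserstein balls. Each has a dual formulation in one scalar variable, so it suffices to control a one-parameter family of averages.

The four constraints express different kinds of prior knowledge. A divergence limits how much probabilities change, while a Wasserstein distance limits how far probability moves. A modeler with both kinds of knowledge would impose both constraints. This weakens the adversary and keeps the set convex and rectangular. We ask: *how many samples are needed when the uncertainty set is an intersection of these balls?*

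| Constraints imposed | Upper bound (RPVL) | Lower bound (any algorithm) |
|---|---|---|
| Any of TV, $\chi^2$, KL; or one $W_p$ alone; or exactly TV and $W_1$ | $\tilde O(SA)$ | $\Omega(SA)$ |
| Any family containing $W_p$ and $W_q$ with $1<p<q$ | $\tilde O(S^3A)$ | $\Omega(S^3A/\log S)$ |
| Every other family, such as $\{\chi^2,W_1\}$, $\{\mathrm{TV},W_2\}$ or $\{W_1,W_2\}$ | $\tilde O(S^2A)$ | $\Omega(S^2A/\log S)$ |

*Table 1: Our results for fixed radii, horizon and small accuracy, in the worst case over ground metrics. Trivially redundant constraints are removed first (Section 2).*

Besides Xu et al. (2023), the closest works sharpen the rates for a single ball. Shi et al. (2023) give matching bounds for TV and nearly matching bounds for chi-square. Wang et al. (2026) give upper and lower bounds for KL in terms of the smallest transition probability. Their lower bounds, like that of Yang et al. (2022), are linear in $S$. In static optimization, intersections have been proposed to reduce conservatism (Tanoumand et al., 2023) and to combine Wasserstein balls with different centers (Wang et al., 2024). We know of no earlier sample complexity lower bound for such intersections.

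**Our Contributions:** (1) We find the exponent of $S$ for every finite intersection of the four kinds of balls, and show that RPVL attains it. (2) We prove a nearly cubic lower bound. It rests on a metric space in which changing the nominal distribution by $O(1/S)$ in total variation changes the worst-case expectation by a constant. (3) For chi-square with Wasserstein, we match the bounds in $S$, $A$, $H$, $\epsilon$ and the radius $\rho\ge1$. (4) We show that three Wasserstein balls with different ground metrics can require exponentially many samples.

**Remark 1.** Our polynomial lower bounds use the hardness of support size estimation, due to Valiant and Valiant (2011), through the priors of Wu and Yang (2019). Hiding one good action at each decision point is a standard device (Mannor and Tsitsiklis, 2004). The new ingredients are the transport constructions and the stability estimates that match them.

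## 2 Preliminaries and Problem Formulation

**Notations:** For a finite set $\mathcal S$, let $\Delta(\mathcal S)$ be its probability simplex, and write $PV=\sum_sP(s)V(s)$. Let $[K]=\{1,\dots,K\}$ and $\mathrm{Hel}^2(P,P')=\sum_s(\sqrt{P(s)}-\sqrt{P'(s)})^2$. We use the standard inequalities $\mathrm{TV}\le\mathrm{Hel}$ and $\mathrm{Hel}^2\le\mathrm{KL}\le\chi^2$.

**Robust Markov Decision Process:** The state space $(\mathcal S,d)$ is a metric space with $S$ points. There are $A$ actions, a horizon $H$, and rewards $r_h(s,a)\in[0,1]$. The nominal model consists of distributions $P^o_{h,s,a}\in\Delta(\mathcal S)$. The adversary replaces each of them, separately, by an element of a set $\mathcal U(P^o_{h,s,a})$.

**Choices of Uncertainty Sets:** Define
$$\mathrm{TV}(Q,P)=\tfrac12\|Q-P\|_1,\qquad \chi^2(Q,P)=\sum_s\frac{(Q(s)-P(s))^2}{P(s)},\qquad \mathrm{KL}(Q,P)=\sum_sQ(s)\log\frac{Q(s)}{P(s)}.$$
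The last two are infinite unless $Q$ vanishes wherever $P$ does. For $p\in[1,\infty)$, let
$$W_p^p(Q,P)=\min_\omega\sum_{s,s'}\omega(s,s')\,d(s,s')^p,$$
where $\omega$ ranges over couplings with first marginal $P$ and second marginal $Q$.

Let $\mathcal D$ be a nonempty finite family of these discrepancies, with radii $\rho_D>0$. We write $\rho_p$ for the radius of $W_p$, and set
$$\mathcal U(P)=\{Q\in\Delta(\mathcal S): D(Q,P)\le\rho_D\text{ for all }D\in\mathcal D\}.$$
We assume that $\rho_{\mathrm{TV}}<1$, and that $\rho_p<\rho_q$ whenever orders $p<q$ are both present. Since $\mathrm{TV}\le1$ and $W_p\le W_q$, this only removes redundant constraints.

Define the *degree* $\nu$ of $\mathcal D$ as follows:

- $\nu=1$ if $\mathcal D$ has no Wasserstein distance, or $\mathcal D=\{W_p\}$, or $\mathcal D=\{\mathrm{TV},W_1\}$;
- $\nu=3$ if $\mathcal D$ has two Wasserstein distances of orders greater than one;
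- $\nu=2$ otherwise.

**Robust Dynamic Programming:** Put $L_PV=\min_{Q\in\mathcal U(P)}QV$. The robust value of a deterministic Markov policy $\pi$ and the optimal robust value vanish at time $H+1$ and satisfy
$$V_h^\pi(s)=r_h(s,\pi_h(s))+L_{P^o_{h,s,\pi_h(s)}}V^\pi_{h+1},\qquad V_h^*(s)=\max_a\{r_h(s,a)+L_{P^o_{h,s,a}}V^*_{h+1}\}$$
(Iyengar, 2005). A policy is $\epsilon$-optimal if $\|V_1^*-V_1^\pi\|_\infty\le\epsilon$.

## 3 Algorithm and Sample Complexity

The learner knows everything except $P^o$. A query $(h,s,a)$ returns an independent draw from $P^o_{h,s,a}$, and queries may be adaptive. Let $N^*(S,A,H,\epsilon)$ be the least query budget with the following property. For every metric space with at most $S$ points and every reward function, some algorithm within this budget returns an $\epsilon$-optimal policy with probability at least $0.9$ under every nominal model.

Our upper bounds use the RPVL algorithm of Xu et al. (2023). It draws $N$ samples for each $(h,s,a)$, so $N_{\rm total}=NSAH$, and forms the empirical distributions $\hat P_{h,s,a}$. Starting from $\hat V_{H+1}=0$, it computes
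$$\hat V_h(s)=\max_a\{r_h(s,a)+L_{\hat P_{h,s,a}}\hat V_{h+1}\}$$
and returns the greedy policy $\hat\pi$.

### 3.1 Sample Complexity Results

**Theorem 1 (Upper bound).** *Fix $\mathcal D$, its radii, $H$ and $\epsilon\in(0,H)$. There is a constant $C$, depending only on these, such that on every metric space RPVL is $\epsilon$-optimal with probability at least $1-\delta$ whenever*
$$N_{\rm total}\ge C\,S^\nu A\log(2SA/\delta).$$

**Theorem 2 (Lower bound).** *Fix $\mathcal D$ and its radii. There are $c,\epsilon_0,S_0>0$ such that, for $S\ge S_0$, $A\ge2$, $H\ge2$ and $\epsilon\le\epsilon_0$,*
$$N^*(S,A,H,\epsilon)\ge c\,\frac{S^\nu A}{\log S}.$$
*When $\nu=1$, the logarithm can be omitted.*

**Remark 2.** The constant in Theorem 1 does not depend on the diameter or on the smallest transition probability. Hence, on the hard metric spaces of Theorem 2, each ball by itself needs only $\tilde O(SA)$ samples. The additional factors of $S$ come from the intersection.

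**Theorem 3 (Chi-square with Wasserstein).** *Let $\mathcal D=\{\chi^2,W_p\}$, and let $\rho$ be the chi-square radius.*

*(i) On every metric space, RPVL is $\epsilon$-optimal with probability at least $1-\delta$ from $\tilde O\big((1+\rho)S^2AH^5/\epsilon^2\big)$ samples.*

*(ii) There are absolute constants $c,S_0>0$ such that, for $S\ge S_0$, $A,H\ge2$ and $\epsilon\le\min\{H/20000,\ \rho H^2/100\}$,*
$$N^*(S,A,H,\epsilon)\ge c\,\frac{\rho\,S^2AH^5}{\epsilon^2\log S}.$$
*This bound already holds on a set of $S$ equally spaced points of the real line.*

**Remark 3.** The rate $\rho S^2AH^5/\epsilon^2$ is the episodic form of the chi-square bound of Panaganti and Kalathil (2022), which Xu et al. (2023) improved by a factor of $S$. For $\rho\ge1$, adding a Wasserstein constraint makes the older rate optimal up to logarithms.

The last result shows why the classification assumes a common ground metric.

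**Theorem 4 (Three ground metrics).** *Let $S=3n+2$ with $n\ge2$, let $A,H\ge2$, and let $\epsilon<1/8$. There are three metrics on $\mathcal S$ such that, for the intersection of their $W_1$ balls of radius one, any algorithm that is $\epsilon$-optimal with probability $0.9$ needs $\Omega(SA\,2^{S/3})$ queries.*

## 4 Sample Complexity Analysis

This section states the main propositions and explains them. Appendix B contains the proofs.

*Step 1: Upper bounds.* Xu et al. (2023, Section 4, Step 1) show that
$$\|V_1^*-V_1^{\hat\pi}\|_\infty\le2H\max_{h,s,a}\big|L_{P^o_{h,s,a}}\hat V_{h+1}-L_{\hat P_{h,s,a}}\hat V_{h+1}\big|.\tag{1}$$
Their argument uses only the Bellman equations and $|L_PV-L_PV'|\le\|V-V'\|_\infty$, so it applies to our sets. The vector $\hat V_{h+1}/H$ lies in $[0,1]^{\mathcal S}$ and is independent of $\hat P_{h,s,a}$. It therefore suffices to control how $L_PV$ depends on $P$ for one fixed $V\in[0,1]^{\mathcal S}$.

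**Proposition 1.** *Let $\Lambda=S$ if $\nu=3$, and $\Lambda=1$ otherwise. For each $\theta\in(0,1)$ there is $t\in(0,1)$, depending only on $\theta$, $\mathcal D$ and the radii, such that*
$$\Lambda\,\mathrm{Hel}^2(P,P')\le t\quad\Longrightarrow\quad|L_PV-L_{P'}V|\le2\theta\ \text{ for all }V\in[0,1]^{\mathcal S}.$$

The factor $\Lambda$ arises because different orders may use different couplings. Two couplings with the same marginals decompose into alternating cycles. Removing mass at one state can then disturb a cycle through all $S$ states.

**Proposition 2.** *For $\mathcal D=\{\chi^2,W_p\}$ and $V\in[0,1]^{\mathcal S}$, we have $|L_PV-L_{P'}V|\le(2+\sqrt\rho)\,\mathrm{Hel}(P,P')$.*

*Step 2: Lower bounds.* Fix $\eta\in(0,1/4)$, and consider vectors $u\in\Delta([K])$ whose nonzero entries are at least $1/(2K)$. Call an index $i$ *active* if $u_i>0$. Call $u$ *full* if at least $(1-\eta)K$ indices are active, and *sparse* if at most $\eta K$ are.

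A *test of size $K$, weight $\kappa$ and gap $\gamma$* consists of a metric space containing distinct states $y_1,\dots,y_K$, a vector $v\in[0,1]^{\mathcal S}$, and distributions
$$P_u=(1-\kappa)P_0+\kappa\sum_iu_i\delta_{y_i},$$
such that $L_{P_u}v\ge L_{P_{u'}}v+\gamma$ whenever $u$ is sparse and $u'$ is full.

**Proposition 3.** *Suppose such a test exists, with $K$ sufficiently large in terms of $\eta$. For $A,H\ge2$ and $\epsilon<\gamma$, finding an $\epsilon$-optimal policy with probability $0.9$ on its metric space needs at least $c_\eta K^2A/(\kappa\log K)$ queries.*

In the next three propositions, $\eta$ and all other constants depend only on $\mathcal D$ and its radii, and $K$ is any sufficiently large integer.

**Wasserstein with Chi-square or KL:** The transport constraint keeps most mass within pairs of nearby states. The divergence allows a state to receive mass only if its nominal probability is positive. Together, they make the robust value count active indices.

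**Proposition 4.** *If $\mathcal D$ contains a Wasserstein distance and at least one of $\chi^2$ and KL, there is a test of size $K$ with $3K$ states and constant gap.*

**Wasserstein with TV or $W_1$:** For $q>1$, two short moves can be cheaper than one long move. Such a relay is available only if the intermediate state has mass of its own.

**Proposition 5.** *If $q>1$ and $\{W_q\}\subsetneq\mathcal D\subseteq\{\mathrm{TV},W_1,W_q\}$, there is a test of size $K$ with $2K+2$ states and constant gap.*

**Two Wasserstein Orders Above One:** We arrange the states around a long cycle. The adversary's perturbation is cheap for order $q$ when mass moves one way around the cycle, and cheap for order $p$ when it moves the other way. The second route uses long bridges whose total nominal mass is $O(1/K)$. If most bridges lack a relay, the adversary loses a constant amount.

**Proposition 6.** *If $\nu=3$, there is a test of size $K$ with $O(K)$ states, constant gap, and weight $\kappa\le1/K$.*

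## 5 Conclusion

The linear dependence on $S$ found by Xu et al. (2023) extends to an intersection of their uncertainty sets exactly when that intersection has degree one. Every other intersection has exponent two or three, and RPVL attains the optimal exponent in all cases. Our bounds leave logarithmic gaps and concern the worst ground metric. We have matched the dependence on $H$ and $\epsilon$ only in the setting of Theorem 3.

## References

- J. De Loera and S. Onn (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.*
- R. Gao and A. Kleywegt (2023). Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.*
- G. Iyengar (2005). Robust dynamic programming. *Math. Oper. Res.*
- S. Mannor and J. Tsitsiklis (2004). The sample complexity of exploration in the multi-armed bandit problem. *JMLR.*
- A. Nilim and L. El Ghaoui (2005). Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*
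- K. Panaganti and D. Kalathil (2022). Sample complexity of robust reinforcement learning with a generative model. *AISTATS.*
- L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist and Y. Chi (2023). The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.
- N. Tanoumand, M. Bodur and J. Naoum-Sawaya (2023). Data-driven distributionally robust optimization: Intersecting ambiguity sets, performance analysis and tractability. *Optimization Online.*
- G. Valiant and P. Valiant (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC.*
- T. Wang, N. Chen and C. Wang (2024). Contextual optimization under covariate shift: A robust approach by intersecting Wasserstein balls. arXiv:2406.02426.
- Y. Wang, Z. Deng, N. Bastian and S. Zou (2026). Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.
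- Y. Wu and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*
- Z. Xu, K. Panaganti and D. Kalathil (2023). Improved sample complexity bounds for distributionally robust reinforcement learning. *AISTATS.* arXiv:2303.02783.
- W. Yang, L. Zhang and Z. Zhang (2022). Toward theoretical understandings of robust Markov decision processes: Sample complexity and asymptotics. *Ann. Statist.*

# Supplementary Materials

## A Technical Results

**Lemma 1.** *Let $\hat P$ be the empirical distribution of $N$ draws from a distribution $P$ on $S$ points, and let $t,\delta\in(0,1)$. If $N\ge Ct^{-1}(S\log(2/t)+\log(1/\delta))$ for a suitable absolute constant $C$, then $\mathrm{Hel}^2(\hat P,P)\le t$ with probability at least $1-\delta$.*

*Proof.* We use the method of types. There are at most $(e(1+N/S))^S$ possible values of $\hat P$. Each value $Q$ has probability at most $e^{-N\mathrm{KL}(Q,P)}\le e^{-N\mathrm{Hel}^2(Q,P)}$. A union bound gives the claim. ∎

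The next lemma is the construction of Wu and Yang (2019), in the form we need.

**Lemma 2.** *For each $\eta\in(0,1/4)$ there is $c_\eta>0$ such that the following holds for all large $K$. There are a prior on full vectors and a prior on sparse vectors under which the laws of $n$ draws from $P_u$ are within total variation $1/16$. This holds for every $P_0$, every $\kappa\in(0,1]$, and every $n\le c_\eta K/(\kappa\log K)$.*

*Proof.* Put $\eta'=\eta/2$, $L=\lceil\log K\rceil$ and $M=14L^2/\eta'^2$. Suppose a polynomial $g$ of degree at most $L$ approximates $1/x$ on $[1,M]$ with error less than $(1-\eta')/2$. Then $|g|\le3/2$ there, and $g(1)-g(2/\eta')>\eta'/2$. Markov's polynomial inequality gives $|g'|\le3L^2/(M-1)$, so the same difference is at most $6\eta'/13$. This is a contradiction.

By Hahn–Banach duality, there are therefore probability measures $\mu_0,\mu_1$ on $[1,M]$ with the same first $L$ moments and $\int x^{-1}d(\mu_0-\mu_1)\ge1-\eta'$. Let $T^{(b)}$ have law $x^{-1}\mu_b(dx)$ on $[1,M]$, with the remaining mass at zero. Both variables have mean one, and their first $L$ moments agree. Moreover,
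$$\Pr(T^{(0)}>0)\ge1-\eta',\qquad\Pr(T^{(1)}>0)\le\eta'.$$

Draw independent copies $T_1,\dots,T_K$ of $T^{(b)}$, and set $u_i=T_i/\sum_jT_j$. By Chebyshev's inequality, $K^{-1}\sum_jT_j\to1$ in probability. With probability $1-o(1)$, the vector $u$ is full if $b=0$ and sparse if $b=1$. The priors are the laws of $u$ conditioned on these events. Conditioning changes total variation distances by $o(1)$.

Before conditioning, consider independent Poisson counts with means $\lambda T_i$, where $\lambda=L/(20M)$. Expand the Poisson probabilities in powers of $\lambda T_i$. The two laws of one count then differ in total variation by at most
$$\sum_{j>L}\frac{(2\lambda M)^j}{j!}\le\sum_{j>L}(e/10)^j\le3^{-L}.$$
The laws of all $K$ counts differ by at most $K3^{-L}=o(1)$. With probability $1-o(1)$, the counts sum to at least $n_0=\lfloor\lambda K/2\rfloor$, and a random ordering supplies $n_0$ independent draws from $u$. Hence the laws of $n_0$ draws from $u$ are within $1/32$ for large $K$.

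Finally, among $n\le n_0/(32\kappa)$ draws from $P_u$, more than $n_0$ come from the component $u$ with probability at most $1/32$. Since $n_0$ has order $K/\log K$, the lemma follows. ∎

**Lemma 3.** *Let $\Pi_0,\Pi_1$ be priors on distributions under which the laws of $n\ge0$ draws are within total variation $1/16$. At each of $J$ sites, choose one of $A\ge2$ actions uniformly. Draw its distribution from $\Pi_1$ and those of the other actions from $\Pi_0$, all independently. An algorithm with at most $JA(n+1)/256$ adaptive queries cannot identify the chosen action at $4J/5$ or more sites with probability $0.9$.*

*Proof.* Fix a site $j$ with chosen action $a_j$, and put $m=A(n+1)/16$. Consider a null experiment in which all actions at site $j$ use $\Pi_0$. The null run is independent of $a_j$. Couple the two experiments so that the algorithm's randomness and all samples agree, except those of $a_j$ at site $j$. The first $n$ samples of that action can be made to agree with probability at least $15/16$.

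If the real run identifies $a_j$, one of the following events occurs.

1. The coupling fails. This has probability at most $1/16$.
2. The null run queries $a_j$ more than $n$ times within its first $\lfloor m\rfloor$ queries at site $j$. At most $A/16$ actions can be queried that often, so this has probability at most $1/16$.
3. The null run outputs $a_j$. This has probability at most $1/2$.
4. The real run makes more than $m$ queries at site $j$. Averaged over $j$, this has probability at most $1/16$.

The expected fraction of correct sites is thus at most $11/16$, which is less than $0.9\cdot4/5$. ∎

## B Proof of the Theorems

### B.1 Proof of Theorem 1

**Proof of Proposition 1.** Here $o(1)$ denotes a quantity that tends to zero with $t$, uniformly over metric spaces and distributions. Given $Q\in\mathcal U(P)$, we construct $Q'\in\mathcal U(P')$ with $\mathrm{TV}(Q,Q')\le2\theta$. This suffices by symmetry.

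Let $B=\{s:P'(s)<(1-\theta)P(s)\}$. On $B$ we have $\sqrt P-\sqrt{P'}\ge\theta\sqrt P/2$, so
$$\Lambda P(B)\le4t/\theta^2=o(1).$$
Let $q$ be the largest Wasserstein order in $\mathcal D$, and let $\omega$ be an optimal coupling of $P$ and $Q$ for that order. If $\mathcal D$ has no Wasserstein distance, take any coupling.

*Cancelling moves into $B$.* Suppose $\mathcal D$ contains $\chi^2$ or KL. Then $\mathrm{KL}(Q,P)$ is bounded, and data processing gives $Q(B)\log(1/P(B))\le\mathrm{KL}(Q,P)+\log2$. Thus $Q(B)=o(1)$. Form $\tilde\omega$ from $\omega$ by replacing each move $s\to s'$ with $s'\in B$ by $s\to s$. If $\mathcal D$ contains neither divergence, put $\tilde\omega=\omega$.

In both cases, the second marginal $\tilde Q$ of $\tilde\omega$ satisfies $\mathrm{TV}(\tilde Q,Q)=o(1)$. In the first case, Hölder's inequality applied to the cancelled moves gives $W_p(\tilde Q,Q)\le\rho_qQ(B)^{1/p-1/q}$ for $p<q$. So in both cases $W_p(\tilde Q,P)\le\rho_p+o(1)$ for all lower orders $p$ in $\mathcal D$.

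*Deleting mass that starts in $B$.* Let $P''$ and $Q''$ be the marginals of $\tilde\omega$ restricted to sources outside $B$. Define
$$Q'=\big(P'-(1-\theta)P''\big)+(1-\theta)Q''.$$
The first term is nonnegative, so $Q'$ is a distribution. Also $\mathrm{TV}(Q',Q)\le\theta+o(1)$.

Extend $W_p^p$, TV, $\chi^2$ and KL to pairs of measures of equal mass. For the last two, use $\sum_sP(s)f(Q(s)/P(s))$ with $f(x)=(x-1)^2$ and $f(x)=x\log x-x+1$. All these costs are homogeneous, subadditive, and zero on equal arguments. Hence each cost at $(Q',P')$ is at most $1-\theta$ times its value at $(Q'',P'')$. It remains to show that each cost at $(Q'',P'')$ exceeds its budget by at most $o(1)$.

*Order $q$ and TV.* These cases are immediate from the construction.

*Chi-square and KL.* Both $P''$ and $Q''$ vanish on $B$. Outside $B$, we have $P''=P$ and $Q''\le Q+P$. For each $\zeta>0$ there is $C_\zeta$ such that
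$$f(x')\le(1+\zeta)f(x)+\zeta+C_\zeta|x-x'|\qquad(x\ge0,\ 0\le x'\le x+1).$$
For large $x$ this holds because $f(x)\to\infty$ and $f(x+1)/f(x)\to1$. For bounded $x$ it follows from uniform continuity. Apply it with $x=Q/P$ and $x'=Q''/P$, and sum against $P$ outside $B$. Since $\|Q''-Q\|_1=o(1)$ and $\zeta$ is arbitrary, the cost is at most its radius plus $o(1)$.

*Order one, when $q>1$.* By Kantorovich–Rubinstein duality, $W_1$ is a norm of the difference of its arguments. The deleted moves have order-one cost at most $\rho_qP(B)^{1-1/q}$. Thus $W_1(Q'',P'')\le W_1(\tilde Q,P)+o(1)$.

*Orders $1<p<q$.* These occur only when $\Lambda=S$. Let $\omega'$ be an optimal order-$p$ coupling of $P$ and $\tilde Q$. Take a left and a right copy of $\mathcal S$. Direct $\tilde\omega$ from left to right, and $\omega'$ from right to left. The result is a circulation, so it decomposes into weighted simple cycles. On each cycle, the $\tilde\omega$-arcs and the $\omega'$-arcs have the same marginals, and there are at most $S$ arcs of each kind.

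The cycles that meet the left copy of $B$ have total weight at most $P(B)$. They therefore carry at most $SP(B)$ of the mass of $\tilde\omega$. From these cycles, keep the $\tilde\omega$-arcs starting outside $B$. From all other cycles, keep the $\omega'$-arcs. This couples $P''$ with $Q''$. By Hölder's inequality, its cost is at most
$$W_p^p(\tilde Q,P)+\rho_q^p\,(SP(B))^{1-p/q}\le\rho_p^p+o(1).$$

For sufficiently small $t$, all the constraints hold at $(Q',P')$. ∎

**Proof of Theorem 1.** Put $\theta=\epsilon/(8H^2)$ and $\delta'=\delta/(SAH)$. By (1), independence and a union bound, it suffices to show that $|L_{\hat P}V-L_PV|\le4\theta$ with probability $1-\delta'$ for a fixed $V\in[0,1]^{\mathcal S}$.

*Degrees two and three.* By Proposition 1 and Lemma 1, it suffices that $N\ge C\Lambda(S\log(2\Lambda)+\log(1/\delta'))$. Since $\Lambda=S^{\nu-2}$, this proves the claim.

*No Wasserstein constraint.* Round $V$ down to multiples of $\theta$, obtaining $V^\circ$. This changes each robust value by at most $\theta$. The value $L_PV^\circ$ equals the robust value of the identity function under the law of $V^\circ$, on the set of values taken by $V^\circ$. One inequality follows from data processing. For the other, lift a distribution on values using the conditional laws of $P$, choosing arbitrarily on values of probability zero. This preserves all three divergences. Now apply Proposition 1 and Lemma 1 on at most $1+1/\theta$ points. It suffices that $N\ge C\log(2/\delta')$.

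*The families $\{W_p\}$ and $\{\mathrm{TV},W_1\}$.* Put $c_1=(d/\rho_p)^p$. Put $c_2(s,s')=\mathbf 1\{s\ne s'\}/\rho_{\mathrm{TV}}$ if TV is present, and $c_2=0$ otherwise. Some optimal $W_1$ coupling leaves $\min(P,Q)$ in place, and is therefore also optimal for TV. So in both cases $Q\in\mathcal U(P)$ exactly when a single coupling has $\mathbb Ec_1\le1$ and $\mathbb Ec_2\le1$. Linear programming duality gives, as in Gao and Kleywegt (2023),
$$L_PV=\max_{\lambda_1,\lambda_2\ge0}\{PV_\lambda-\lambda_1-\lambda_2\},\qquad V_\lambda(s)=\min_{s'}\{V(s')+\lambda_1c_1(s,s')+\lambda_2c_2(s,s')\}.$$
Since $0\le V_\lambda\le1$, we may restrict $\lambda$ to $[0,1]^2$. Since $V_\lambda$ is nondecreasing in $\lambda$, rounding $\lambda$ up to a grid of mesh $\theta$ loses at most $2\theta$. Hoeffding's inequality on this grid shows that $N\ge C\log(2/\delta')$ suffices. ∎

### B.2 Proof of Theorem 2

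**Proof of Proposition 3.** Set $r_2(s,a)=v(s)$, and set all other rewards to zero. At time one, give each state a uniformly chosen action whose transition law is $P_u$, with $u$ drawn from the sparse prior of Lemma 2. The other actions use the full prior. Later transitions are fixed arbitrarily.

At each state, the chosen action is better than every other action by at least $\gamma$. An $\epsilon$-optimal policy therefore identifies all the chosen actions. Apply Lemma 3 with $J\ge K$ and $n=\lfloor c_\eta K/(\kappa\log K)\rfloor$. ∎

**Proof of Proposition 4.** Let $\eta=1/200$, and let $\tau,\kappa>0$ satisfy $\tau+\kappa<1$. Put $\ell=\min_p\rho_p\tau^{-1/p}$, where $p$ ranges over the orders in $\mathcal D$. For $i\in[K]$, place states $x_i,y_i,z_i$ on the real line at positions $401i\ell$, $(401i+1)\ell$ and $(401i+201)\ell$. Then $d(x_i,y_i)=\ell$, and all other distances between distinct states are at least $\ell/\eta$. Write $X=\{x_i\}$ and $Z=\{z_i\}$, and define
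$$P_u(x_i)=\tau/K,\qquad P_u(y_i)=\kappa u_i,\qquad P_u(z_i)=(1-\tau-\kappa)/K.$$

Let $Q_u$ move all the mass of $x_i$ to $y_i$ for each active $i$. It satisfies every Wasserstein constraint, and
$$\mathrm{TV}(Q_u,P_u)\le\tau,\qquad\chi^2(Q_u,P_u)\le\tau+2\tau^2/\kappa,\qquad Q_u(X)\le\eta\tau\ \text{ if $u$ is full}.\tag{2}$$

Now let $u$ be sparse and $Q\in\mathcal U(P_u)$. For the order that defines $\ell$, an optimal coupling moves at most $\eta\tau$ mass over distances of $\ell/\eta$ or more. Also $Q(y_i)=0$ for inactive $i$, so any mass leaving the corresponding $x_i$ must travel that far. Consequently,
$$Q(X)\ge(1-2\eta)\tau,\qquad Q(Z)\ge1-\tau-\kappa-\eta\tau.\tag{3}$$

Take $v=\mathbf 1_X$ and $\kappa=\tau=\frac13\min\{1,\min_D\rho_D\}$. Then $Q_u\in\mathcal U(P_u)$ by (2), and the gap is at least $(1-3\eta)\tau$. ∎

**Proof of Proposition 5.** Let $\beta\in(1/2,1)$ solve $\beta+\beta^q=1$, and put $\xi=1-2\beta^q>0$. Omitting terms for absent constraints, define
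$$w_*=\min\{\rho_{\mathrm{TV}},(\rho_1/\rho_q)^{q/(q-1)}\}<1,\qquad\sigma=(1-w_*)/2,\qquad\zeta=1-\xi\sigma,$$
$$w=\min\{\rho_{\mathrm{TV}},\ \zeta^{1/(q-1)}(\rho_1/\rho_q)^{q/(q-1)}\},\qquad\ell=\rho_q(w\zeta)^{-1/q}.$$
For the constraints present, we have $w\le\rho_{\mathrm{TV}}$ and $w\ell\le\rho_1$, and at least one of these is an equality.

The states are $x_0,\dots,x_K$, $y_1,\dots,y_K$ and $z$. Set $d(x_i,y_i)=d(y_i,z)=\beta\ell$ for $i\in[K]$, and set all other distances between distinct states to $\ell$. This is a metric because $2\beta>1$. With $\kappa=2\sigma w$, let
$$P_u(x_0)=(1-\sigma)w,\qquad P_u(x_i)=\sigma w/K,\qquad P_u(y_i)=\kappa u_i.$$
These masses sum to at most $w_*(2-w_*)\le1$, and we put the rest at $z$. Let $V$ equal $2$ on the $x$-states, $1$ on the $y$-states and $0$ at $z$.

*Full $u$.* Let $Q$ move to $z$ all the mass of $x_0$ and of each active $x_i$. Moving it directly shows that $\mathrm{TV}\le w$ and $W_1\le w\ell$. For order $q$, move $x_0$ directly, but send $\sigma w/K$ from each active $x_i$ to $y_i$ and the same amount from $y_i$ to $z$. This is possible because $P_u(y_i)\ge\sigma w/K$. The cost is at most $\ell^qw(1-\sigma+2\beta^q\sigma)=\rho_q^q$. Thus
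$$L_{P_u}V\le\kappa+2\eta\sigma w.$$

*Sparse $u$.* Write $V=\varphi+\psi$ as in the table below, and let $\psi^c(s)=\min_{s'}\{\psi(s')+(d(s,s')/\ell)^q\}$.

| | $x_0$, inactive $x_i$ | active $x_i$ | active $y_i$ | inactive $y_i$ | $z$ |
|---|---|---|---|---|---|
| $\varphi$ | $1$ | $1$ | $\beta$ | $\beta^q$ | $0$ |
| $\psi$ | $1$ | $1$ | $\beta^q$ | $\beta$ | $0$ |
| $\psi^c$ | $1$ | $1-\xi$ | $\beta^q$ | $\beta^q$ | $0$ |

Let $Q\in\mathcal U(P_u)$. The function $\varphi$ takes values in $[0,1]$ and is $(1/\ell)$-Lipschitz. Whichever of $w=\rho_{\mathrm{TV}}$ and $w\ell=\rho_1$ holds therefore gives $Q\varphi\ge P_u\varphi-w=\beta\kappa$. The order-$q$ constraint gives
$$Q\psi\ge P_u\psi^c-w\zeta\ge\beta^q\kappa+(1-\eta)\xi\sigma w.$$
Adding these yields $L_{P_u}V\ge\kappa+(1-\eta)\xi\sigma w$.

With $\eta=\xi/8$ and $v=V/2$, the gap is at least $\xi\sigma w/4$. ∎

**Proof of Proposition 6.** Let $1<p<q$ be the two largest orders in $\mathcal D$, and put $\alpha=(\rho_p/\rho_q)^p<1$. We first fix a large integer $k$, and then take $K$ large.

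*The metric.* Build a path with vertices $(i,j)$, for $i\in[K]$ and $0\le j\le k$. Join $(i,j-1)$ to $(i,j)$ by an edge of length $1$. For $i<K$, join $(i,k)$ to $(i+1,0)$ by an edge of length $b$. Connect the two ends of the path by $K$ *bridges*
$$(K,k)\ -\ x_i\ -\ y_i\ -\ (1,0),\qquad i\in[K],$$
each consisting of three edges of length $R$. Let $d_0$ be the shortest-path metric, and put $d=\ell d_0$. There are $K(k+3)$ states.

*The distributions.* Let $m=1/(K(k+1)+3)$. The distribution $P_u$ gives mass $m$ to each path vertex, $m/K$ to each $x_i$, and $2mu_i$ to $y_i$. Its weight is $\kappa=2m\le1/K$. Put $v(i,j)=j/k$ and $v(x_i)=v(y_i)=0$. Then $P_uv$ does not depend on $u$.

*The parameters.* Define $R$, $\ell$ and $b$ by
$$G:=R^p=\frac{K+k}{1+2^p},\qquad Kkm\,\ell^q=\rho_q^q,\qquad m\ell^p\big((K-1)b^p+3G\big)=\rho_p^p.\tag{4}$$
Note that $\ell\ge\rho_q$. As $K\to\infty$,
$$b^p\to\alpha(k+1)\Big(\frac k{k+1}\Big)^{p/q}-\frac3{1+2^p}\ \in\ \big(\alpha k-1,\ \alpha(k+1)\big).$$
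Since $\alpha<1$ and $q>p$, we can fix $k$ so that the following hold for all large $K$:

- $1\le b^p\le k-1$ and $b^q\ge k+1$;
- $2/(k+1)$ is at most every TV, chi-square and KL radius in $\mathcal D$;
- $\rho_p^p(b\rho_q)^{p'-p}\le\rho_{p'}^{p'}$ for every order $p'<p$ in $\mathcal D$.

Since $1<p<q$, for large $K$ we also have
$$R\ge b,\qquad R^q\ge K+2k,\qquad k(R+1)\le G.\tag{5}$$
Finally, set $\eta=(2^p-2)/(8k(2^p+1))$.

*Full $u$.* Let $Q$ subtract $(1-\eta)m$ from each $(i,k)$ and add the same amount to each $(i,0)$. We give two couplings of $P_u$ and $Q$.

In the first, each $(i,j)$ with $j\ge1$ sends $(1-\eta)m$ to $(i,j-1)$. By (4), its order-$q$ cost is at most $\rho_q^q$.

In the second, $(i,k)$ sends $(1-\eta)m$ to $(i+1,0)$ for $i<K$. The vertex $(K,k)$ divides $(1-\eta)m$ equally among the active $x_i$. Each such $x_i$ sends an equal share to $y_i$, and $y_i$ sends an equal share to $(1,0)$. Each share is at most $m/K$, so both relays have enough mass of their own. By (4), the order-$p$ cost is at most $\rho_p^p$. Every move has length at least $b\ell\ge b\rho_q$, so the constraints of lower order hold by the choice of $k$.

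The TV, chi-square and KL divergences are at most $2Km\le2/(k+1)$. Hence $Q\in\mathcal U(P_u)$, and
$$L_{P_u}v\le P_uv-(1-\eta)Km.\tag{6}$$

*Sparse $u$.* We use one potential for each order. On the path, define
$$\varphi(i,j)=i-1+(b^p+1)j/k,\qquad\psi(i,j)=j-(i-1).$$
On the bridges, let $\varphi(x_i)=2^pG$. Let $\varphi(y_i)=G$ for active $i$, and $\varphi(y_i)=2^pG$ for inactive $i$. Set $\psi=-\varphi$ at all $x_i$ and $y_i$. Then
$$\varphi+\psi=(k+1+b^p)\,v,\qquad0\le\varphi\le(1+2^p)G,\qquad-(K+k)\le\psi\le k.$$

**Claim 1.** *For all states, $\psi(s)-\psi(s')\le d_0(s,s')^q$.*

The function $\psi$ changes by $1$ along a unit edge, and by $k+1\le b^q$ along an edge of length $b$. If a shortest route uses only these edges, the claim follows from the superadditivity of $x^q$. Otherwise $d_0^q\ge R^q\ge K+2k$, which bounds the range of $\psi$.

**Claim 2.** *If $P_u(s)>0$, then $\varphi(s)-\varphi(s')\le d_0(s,s')^p$, except when $(s,s')=(x_i,y_i)$ with $i$ active. In that case the excess is $(2^p-2)G$.*

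Assume $s\ne s'$. There are four cases.

1. *A shortest route uses no bridge edge.* The function $\varphi$ changes by $(b^p+1)/k\le1$ along a unit edge, and by $b^p$ along an edge of length $b$. Superadditivity gives the claim.
2. *Both states are on the path, and a shortest route uses a bridge.* Then $d_0^p\ge3^pG\ge(1+2^p)G$, which bounds the range of $\varphi$.
3. *At least one state is an $x_i$ or a $y_i$, and $d_0\ge2R$.* At that state $\varphi\in[G,2^pG]$. Hence the difference is at most $2^pG\le d_0^p$.
4. *At least one state is an $x_i$ or a $y_i$, and $R\le d_0<2R$.* Here $d_0^p\ge G$, and there are three possibilities.
   - One state is $x_i$, and the other is a path vertex at distance less than $R$ from $(K,k)$. At that vertex $\varphi\ge K-kR\ge2^pG$ by (5). So the difference is at most $G$.
   - One state is $y_i$, and the other is a path vertex at distance less than $R$ from $(1,0)$. At that vertex $0\le\varphi\le kR\le G$. For active $i$, the difference is at most $G$. For inactive $i$, the state $y_i$ has no mass and must be $s'$, so the difference is negative.
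   - The states are $x_i$ and $y_i$. The difference is positive only in the stated exception, where it equals $(2^p-1)G$ and $d_0^p=G$.

This proves Claim 2.

Let $Q\in\mathcal U(P_u)$. Integrate Claim 1 against an optimal order-$q$ coupling, and Claim 2 against an optimal order-$p$ coupling. The active $x_i$ have total mass at most $\eta m$. By (4),
$$(P_u-Q)\psi\le Kkm,\qquad(P_u-Q)\varphi\le m\big((K-1)b^p+3G+\eta(2^p-2)G\big).$$
Adding these and using $K=(1+2^p)G-k$ gives
$$(k+1+b^p)(P_u-Q)v\le Km(k+1+b^p)-m\big((1-\eta)(2^p-2)G-k\big).$$
For large $K$, we have $(1-\eta)(2^p-2)G-k\ge(2^p-2)G/2\ge4k\eta K$. Since $k+1+b^p\le2k$, it follows that
$$L_{P_u}v\ge P_uv-(1-2\eta)Km.\tag{7}$$
By (6) and (7), the gap is at least $\eta Km\ge\eta/(k+2)$. ∎

**Proof of Theorem 2.** Every family of degree two is covered by Proposition 4 or Proposition 5. Take $K$ proportional to $S$, and let $\epsilon_0$ be half the gap. Since $\kappa\le1$, Proposition 3 gives $\Omega(S^2A/\log S)$. For degree three, Propositions 3 and 6 give $\Omega(S^3A/\log S)$.

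For degree one, take $S$ states, with all distances equal to $2\rho_p$ if $W_p\in\mathcal D$. Fix distinct states $x,y$, and let $v=\mathbf 1_{\{x\}}$. Then $L_{\delta_y}v=0$. The value $L_{\delta_x}v$ is $1$ if $\mathcal D$ contains $\chi^2$ or KL, at least $1-\rho_{\mathrm{TV}}$ if it contains TV, and at least $1/2$ if it contains $W_p$. Use the RMDP in the proof of Proposition 3 with these two transition laws. Lemma 3 with $n=0$ gives $\Omega(SA)$. ∎

### B.3 Proof of Theorem 3

**Proof of Proposition 2.** Let $Q\in\mathcal U(P)$, and view the off-diagonal part of an optimal coupling as a flow on $\mathcal S$. Decompose it into cycles and simple paths, with each path going from $\{Q<P\}$ to $\{Q>P\}$. Discard the cycles. The paths with an endpoint at $s$ have total weight $|Q(s)-P(s)|$. The paths using an arc out of $s$ have total weight at most $P(s)$.

Put $g=\min\{1,\sqrt{P'/P}\}$ on the support of $P$, which contains all endpoints. Multiply the weight of each path by the values of $g$ at its two endpoints. Then, for each $s$ in turn, reduce the weights of paths leaving $s$ just enough to make their sum at most $P'(s)$. By the Cauchy–Schwarz inequality, the total weight lost is at most
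$$\sum_s|Q(s)-P(s)|(1-g(s))+\mathrm{TV}(P,P')\le(\sqrt\rho+1)\,\mathrm{Hel}(P,P').$$

The remaining arcs define a transport of $P'$ to a distribution $Q'$, at no greater cost than before. Also $|Q'-P'|\le g|Q-P|$ on the support of $P$, and $Q'=P'$ elsewhere. Hence $\chi^2(Q',P')\le\rho$ and $Q'\in\mathcal U(P')$. Finally, $|Q'V-QV|$ is at most $\mathrm{TV}(P,P')$ plus the weight lost. Exchanging $P$ and $P'$ completes the proof. ∎

**Proof of Theorem 3.** Part (i) follows from (1), Proposition 2 and Lemma 1, with $t=\epsilon^2/(4H^4(2+\sqrt\rho)^2)$ and failure probability $\delta/(SAH)$.

For part (ii), use the construction of Proposition 4 with
$$K=\lfloor S/401\rfloor,\qquad\tau=50\epsilon/H^2,\qquad\kappa=4\tau^2/\rho.$$
It fits in a grid of $S$ points with spacing $\ell$. Unused grid points have zero mass under $P_u$, so the chi-square constraint prevents the adversary from using them. The assumptions give $\tau H\le1/400$, $\tau\le\rho/2$ and $\kappa\le2\tau$. In particular, $Q_u\in\mathcal U(P_u)$ by (2).

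Make every state outside $Z$ absorbing. These states remain absorbing under the chi-square constraint. The reward is one on $X$ and zero elsewhere. The sites are the $J=K\lfloor H/2\rfloor$ pairs $(h,z_i)$ with $h\le H/2$. At each site, a uniformly chosen action has transition law $P_u$ with $u$ from the sparse prior, and the other actions use the full prior. At later times, all actions in $Z$ use one fixed sparse $u$.

Let $m_h=\min_iV_h^*(z_i)$. Taking the sparse action and applying (3) gives
$$m_h\ge(1-2\eta)\tau(H-h)+(1-4\tau)m_{h+1}.$$
Hence $m_1\ge(1-2\eta-4\tau H)\,\tau\binom H2\ge0.98\,\tau\binom H2$.

Now fix a policy $\pi$, and let $e_h$ be the fraction of $Z$ on which it takes a full action at time $h$. Let the adversary use $Q_u$ for full actions and the nominal law elsewhere. Starting uniformly in $Z$, each $z_i$ is occupied with probability at most $1/K$ at every time. By (2),
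$$\frac1K\sum_iV_1^\pi(z_i)\le\tau\sum_{h=1}^H(H-h)\big(1-(1-\eta)e_h\big).$$

Suppose $\pi$ misses the chosen action at more than one fifth of the sites. Since $\lfloor H/2\rfloor\ge H/3$, we get $\sum_h(H-h)e_h\ge H^2/30$. Some initial state then has suboptimality at least
$$\tau H^2(0.995/30-0.01)>\tau H^2/50=\epsilon.$$
An $\epsilon$-optimal policy must therefore be correct at four fifths of the sites. Lemmas 2 and 3 give a lower bound of order
$$JA\cdot\frac{K}{\kappa\log K}\asymp\frac{\rho S^2AH^5}{\epsilon^2\log S}.\qquad∎$$

### B.4 Proof of Theorem 4

We encode repeated doubling in three sets of marginal constraints. This is in the spirit of the universality of three-way transportation problems (De Loera and Onn, 2006).

The states are $x_0,\dots,x_n$, the states $y_j,y_j'$ for $0\le j<n$, and $z$. Define three partitions whose cells, for $0\le j<n$, are respectively
$$\{x_j,y_j\},\qquad\{x_j,y_j'\},\qquad\{y_j,y_j',x_{j+1}\}.$$
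In each partition, the remaining states form one further cell. Each partition defines a metric, with distance $1$ between distinct states in the same cell and distance $M=24\cdot2^n$ between cells.

Let $P(x_j)=2^{j-n-2}$, with the remaining mass at $z$. Let $P'$ be obtained from $P$ by moving the mass of $x_0$ to $z$. Put $v=\mathbf 1_{\{x_n\}}$.

Under $P$, the adversary can empty every $x_j$, place mass $P(x_j)$ on each of $y_j$ and $y_j'$, and add $P(x_0)$ to $z$. This preserves the mass of every cell in all three partitions, so it satisfies the three constraints. Hence $L_Pv=0$.

Under $P'$, let $Q$ be feasible and put $E=Q-P'$. Every cell has $E$-mass at most $1/M$ in absolute value. Subtracting the first two displayed cells from the third gives
$$E(x_{j+1})\ge2E(x_j)-3/M.$$
Since $E(x_0)\ge0$, we obtain $E(x_n)\ge-3\cdot2^n/M=-1/8$. Hence $L_{P'}v\ge1/8$.

Finally, $\mathrm{TV}(P,P')=2^{-n-2}$, so the laws of $2^{n-2}$ draws are within $1/16$. Use the RMDP in the proof of Proposition 3, with $P'$ for the chosen actions and $P$ for the others. Lemma 3 gives a lower bound of $SA\,2^{n-2}/256$. ∎
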